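# Sharp Error Tolerance of the Extragradient Method with a Combined Searching Direction

Claude

*Autonomous unpublished manuscript*

**Abstract**—The extragradient method of Wang, Xiu and Wang adds the projection residue to the searching direction, and it has a short and a long step-size. We study it when the mapping is continuous, every solution is a Minty solution, and the values used in iteration $k$ have errors of size at most $\delta_k>0$. The long step converges on all such problems exactly when $\sum\delta_k<\infty$. The short step converges on all those with $\|F\|$ bounded away from zero exactly when $\sum\delta_k^2<\infty$. Without the residue, the long step becomes the Solodov–Svaiter method, and no positive sequence $\{\delta_k\}$ guarantees convergence, even for minimizing a convex $C^1$ function on a box. On a normalized class of bounded problems, the dimension-free rates of both steps under these errors are optimal among deterministic methods, up to constant factors. This holds for every concave modulus of continuity for the short step, and for Lipschitz mappings for the long step.

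**Keywords**—Variational inequality, Extragradient method, Inexact evaluation, Lower bound.

## 1. INTRODUCTION

Given a closed convex set $C\subseteq R^n$ and a continuous mapping $F:R^n\to R^n$, problem VI$(F,C)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in C.$$

We write $C^*$ for the set of its solutions.

When no Lipschitz constant is available, Korpelevich's method [1] needs a line search. Iusem and Svaiter [2] carried out this search on a segment, so that it costs a single projection, and Solodov and Svaiter [3] lengthened the step that follows it. Wang, Xiu and Wang [4] added the projection residue to the direction. They gave a short and a long step-size, and asked what else combinations of directions could produce. Further combinations appear in [5,6]. Under the assumptions of [4], Dang and Lan [7] obtained the residual rate $O(N^{-\nu/2})$ for Korpelevich's method and $\nu$-Hölder mappings.

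These results use exact values of $F$. The usual hypothesis for inexact Fejér methods is that the errors are summable [8,9]. Larger errors have been treated for subgradient methods [10], and by regularization for monotone inclusions [11]. Random errors in the short step of [2] are treated in [12]. We know of no sharp error condition for the methods of [2–4].

In this paper, we find how far the convergence theorem of [4] extends to inexact values.

- In Section 3, we show that the long step tolerates exactly the summable errors. If $\inf_C\|F\|>0$, the short step tolerates exactly the square-summable ones. The residue matters here, since the method of [3] can fail under errors that decrease at any prescribed speed.
- In Section 4, we give rates on a normalized class of bounded problems, and a matching lower bound for all deterministic methods in large dimension. For $\nu$-Hölder mappings and square-summable errors, the optimal rate is $N^{-\nu/(2+2\nu)}$, and the short step attains it.
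- Section 4 also gives an answer to the question about combinations. Suppose that a stationary combination of the current directions tolerates all $p$-summable errors, and never moves away from $C^*$ when values are exact. Then it needs order $\varepsilon^{-2p}$ iterations on an affine problem without errors. Hence, no such method has both the tolerance of the short step and the speed of the long one.

The counterexamples are collected in the Appendix.

## 2. PRELIMINARIES

Let $P_C$ be the Euclidean projection onto $C$, and let $r(x)=x-P_C(x-F(x))$ be the projection residue. A point of $C$ belongs to $C^*$ if and only if $r(x)=0$. As in [4], we assume that

$(\mathbf A_1)$ $C^*\ne\emptyset$;

$(\mathbf A_2)$ $\langle F(x),x-x^*\rangle\ge0$ for all $x\in C$ and $x^*\in C^*$.

The first lemma restates the variational characterization of $P_C$.

LEMMA 2.1. *Let $\bar x=P_C(x-\beta g)$ with $\beta>0$. For every $p\in C$,*

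$$\beta\langle g,\bar x-p\rangle\le\langle x-\bar x,\bar x-p\rangle=\tfrac12\left(\|x-p\|^2-\|\bar x-p\|^2-\|x-\bar x\|^2\right).$$

*In particular, $\bar x$ is the projection of $x$ onto $\{p\in C\mid\langle g,p-\bar x\rangle\le0\}$.*

The next lemma is standard; see [8].

LEMMA 2.2. *Let $a_k,b_k,c_k\ge0$ satisfy $a_{k+1}\le(1+b_k)a_k-c_k+b_k$ and $\sum b_k<\infty$. Then $\{a_k\}$ converges and $\sum c_k<\infty$.*

Benyamini and Sternfeld [13] proved that the unit sphere of $\ell^2$ is a Lipschitz retract of the unit ball. Composing their retraction with the projection onto the ball gives the following.

LEMMA 2.3. *There are $L_0\ge1$ and an $L_0$-Lipschitz mapping $R:\ell^2\to\ell^2$ such that $\|R(v)\|=1$ for all $v$, and $R(v)=v/\|v\|$ for $\|v\|\ge1$.*

We model errors as follows. In iteration $k$, the method uses a continuous mapping $F_k$ in place of $F$, where

$$\|F_k(x)-F(x)\|\le\delta_k,\qquad\forall x\in C.$$

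The mappings $F_k$ need not satisfy $(A_1)$ or $(A_2)$, and the method does not know $\delta_k$. Errors of norm at most $\delta_k$ may be prescribed freely at two distinct points, since they extend continuously with the same bound.

## 3. ALGORITHMS AND CONVERGENCE

We give the residue a weight $\theta\in(0,1]$, in the spirit of [6].

ALGORITHM 3.1.

**Initial Step:** Choose $\sigma,\gamma\in(0,1)$, $\theta\in(0,1]$ and $x^0\in C$.

**Iterative Step:** Put $z^k=P_C(x^k-F_k(x^k))$ and $r_k=x^k-z^k$. If $r_k=0$, put $x^{k+1}=x^k$. Otherwise, let $\eta_k$ be the largest $\eta\in\{1,\gamma,\gamma^2,\dots\}$ with

$$\langle F_k(x^k)-F_k(x^k-\eta r_k),r_k\rangle\le\sigma\|r_k\|^2.\tag{3.1}$$

Define

$$y^k=x^k-\eta_kr_k,\qquad g_k=F_k(y^k)+\theta\eta_kr_k,$$

$$h_k=\eta_k\left\langle F_k(y^k)-\theta F_k(x^k)+\theta r_k,\ r_k\right\rangle.$$

Put $x^{k+1}=P_C(x^k-\beta_kg_k)$, using one of two rules.

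- *Short step:* $\beta_k=h_k/\|g_k\|^2$.
- *Long step:* $\beta_k>0$ solves $\langle g_k,x^k-P_C(x^k-\beta_kg_k)\rangle=h_k$.

For $\theta=1$, the vector $-g_k/\eta_k$ is the direction $d_k$ of [4]. The short step is the step $\alpha_k^1$ of that paper, and the long step gives its Algorithms NVE-1 and NVE-2.

The Solodov–Svaiter method corresponds to $\theta=0$. It projects $x^k$ onto

$$\{p\in C\mid\langle F_k(y^k),p-y^k\rangle\le0\},$$

and it uses the weaker test

$$\langle F_k(y^k),r_k\rangle\ge(1-\sigma)\|r_k\|^2.\tag{3.2}$$

We record three facts about an iteration. If $r_k=0$, we read $\beta_k$, $h_k$ and $h_k/\|g_k\|$ as zero.

First, the search terminates because $F_k$ is continuous. Lemma 2.1 gives $\langle F_k(x^k),r_k\rangle\ge\|r_k\|^2$. Hence, (3.1) implies (3.2) and

$$h_k\ge(1-\sigma)\eta_k\|r_k\|^2,\qquad\|g_k\|\ge\|F_k(y^k)\|.\tag{3.3}$$

Second, $\|r_k-r(x^k)\|\le\delta_k$. If $\eta_k<1$, the last rejected trial gives

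$$\sigma\|r_k\|<2\delta_k+\left\|F(x^k)-F(x^k-\gamma^{-1}\eta_kr_k)\right\|.\tag{3.4}$$

Finally, for $p\in C$, direct expansion yields

$$\langle g_k,x^k-p\rangle-h_k=\langle F_k(y^k),y^k-p\rangle+\theta\eta_k\left[\langle F_k(x^k),x^k-p\rangle+\langle r_k-F_k(x^k),z^k-p\rangle\right].$$

The last inner product is nonnegative by Lemma 2.1. Therefore, $(A_2)$ gives

$$\langle g_k,x^k-x^*\rangle\ge h_k-\delta_k\left(2\|x^k-x^*\|+\|r_k\|\right),\qquad\forall x^*\in C^*.\tag{3.5}$$

The next lemma shows that the residue keeps the step-size bounded. Write $\kappa=\min\{\theta,1-\sigma\}$ and $s_k=\|x^{k+1}-x^k\|$.

LEMMA 3.1. *The long step exists. For both rules,*

$$\beta_k\le\frac1{4\kappa},\qquad\kappa\beta_k\|r_k\|\le s_k.$$

PROOF. Assume $r_k\neq0$, and put

$$x(\beta)=P_C(x^k-\beta g_k),\qquad\psi(\beta)=\langle g_k,x^k-x(\beta)\rangle.$$

By (3.2),

$$\langle g_k,r_k\rangle-h_k=(1-\eta_k)\langle F_k(y^k),r_k\rangle+\theta\eta_k\langle F_k(x^k),r_k\rangle\ge\kappa\|r_k\|^2.$$

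Suppose that $\psi(\beta)\le h_k$, and let $s=\|x^k-x(\beta)\|$. Then $\langle g_k,x(\beta)-z^k\rangle\ge\kappa\|r_k\|^2$. Lemma 2.1 with $p=z^k$ gives

$$\kappa\beta\|r_k\|^2\le s\|r_k\|-s^2\le\tfrac14\|r_k\|^2.$$

Thus, both bounds hold for this $\beta$. In particular, $\psi(\beta)>h_k$ for $\beta>1/(4\kappa)$. Since $\psi$ is continuous and $\psi(0)=0$, the long step exists. The inequality $\psi(\beta)\le\beta\|g_k\|^2$ shows that the short step also satisfies $\psi(\beta_k)\le h_k$. ∎

LEMMA 3.2. *Fix $x^*\in C^*$ and put $\Delta_k=\|x^k-x^*\|$. For both rules,*

$$\Delta_{k+1}^2\le\Delta_k^2-\frac12\max\left\{s_k^2,\frac{h_k^2}{\|g_k\|^2}\right\}+4\beta_k\delta_k\Delta_k+\frac{2\delta_k^2}{\kappa^2}.\tag{3.6}$$

PROOF. Assume $r_k\ne0$, and put $\phi=s_k^2+2\beta_k(h_k-\psi(\beta_k))$. Lemma 2.1 and (3.5) give

$$\Delta_{k+1}^2\le\Delta_k^2-\phi+4\beta_k\delta_k\Delta_k+2\beta_k\delta_k\|r_k\|.$$

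Both rules satisfy $\psi(\beta_k)\le h_k$ and $\beta_k\ge h_k/\|g_k\|^2$. Hence, $\phi\ge s_k^2$, and

$$\phi\ge s_k^2+\frac{2h_k}{\|g_k\|^2}\left(h_k-\|g_k\|s_k\right)\ge\frac{h_k^2}{\|g_k\|^2}.$$

By Lemma 3.1,

$$2\beta_k\delta_k\|r_k\|\le\frac{2\delta_ks_k}{\kappa}\le\frac\phi2+\frac{2\delta_k^2}{\kappa^2}.$$

These inequalities prove (3.6). ∎

THEOREM 3.1. *Suppose that $(A_1)$ and $(A_2)$ hold. The sequence of Algorithm 3.1 converges to a point of $C^*$ in each of the following cases:*

(a) *either rule is used, and $\sum\delta_k<\infty$;*

(b) *the short step is used, $m:=\inf_C\|F\|>0$, and $\sum\delta_k^2<\infty$.*

PROOF. In case (a), Lemma 3.1 gives $4\beta_k\delta_k\Delta_k\le\delta_k(1+\Delta_k^2)/\kappa$.

In case (b), $\delta_k\le m/2$ for large $k$. Then $\|g_k\|\ge m/2$ by (3.3), and

$$4\beta_k\delta_k\Delta_k=\frac{4h_k\delta_k\Delta_k}{\|g_k\|^2}\le\frac{h_k^2}{4\|g_k\|^2}+\frac{64\delta_k^2\Delta_k^2}{m^2}.\tag{3.7}$$

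In both cases, Lemma 2.2 applies to (3.6). It shows that $\{\|x^k-x^*\|\}$ converges for every $x^*\in C^*$, and that $h_k/\|g_k\|\to0$. The sequences $\{x^k\}$, $\{z^k\}$, $\{y^k\}$ and $\{g_k\}$ are therefore bounded. By (3.3), $\eta_k\|r_k\|^2\to0$.

If $\|r_k\|$ stayed away from zero along a subsequence, then $\eta_k\to0$ along it. The right-hand side of (3.4) would tend to zero, by uniform continuity of $F$ on bounded sets. This is a contradiction.

Thus, $r(x^k)\to0$, and every cluster point is a solution. The distance from $x^k$ to such a point converges, so its limit is zero. ∎

The hypothesis $m>0$ can be removed by a small change of the step. Applying (b) to the mapping $(F,1)$ on $C\times\{0\}$ gives the following.

COROLLARY 3.1. *Under $(A_1)$ and $(A_2)$ alone, the iteration with $\beta_k=h_k/(1+\|g_k\|^2)$ converges to a solution whenever $\sum\delta_k^2<\infty$.*

The next two theorems show that the error conditions cannot be weakened, and that the residue cannot simply be omitted. They are proved in the Appendix. In both, $\{\delta_k\}$ is an arbitrary positive sequence. The problem and the errors are chosen afterwards, with $F$ continuous, $(A_1)$ and $(A_2)$ satisfied, and the errors bounded by $\delta_k$.

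THEOREM 3.2. *If $\sum\delta_k=\infty$, there is a problem in $R^4$ with $\|F\|\ge1$ on which the long step gives $\operatorname{dist}(x^k,C^*)\ge1$ for all $k$. If $\sum\delta_k^2=\infty$, the same statement holds for the short step.*

THEOREM 3.3. *For every positive sequence $\{\delta_k\}$, the Solodov–Svaiter method can fail in each of the following ways.*

(a) *For a bounded Lipschitz mapping on $R^3_+$ with a unique solution, $\|x^k\|\to\infty$ and $\|r(x^k)\|>1$ for all $k$. This happens with either test, (3.1) or (3.2).*

(b) *For the gradient of a convex $C^1$ function on a box in $R^5$, and with test (3.2), the sequence $\{x^k\}$ does not converge.*

This instability comes from iterations that accept $\eta_k=1$. Starting the search at $\gamma$ also removes it, since the proof of Lemma 3.1 then works for $\theta=0$ with $\kappa=(1-\gamma)(1-\sigma)$.

## 4. RATES AND LOWER BOUNDS

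Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and strictly increasing, with $\omega(0)=0$ and $\omega(1)=1$. Let $\mathcal P(\omega)$ consist of the problems, in any dimension, that satisfy $(A_1)$, $(A_2)$ and

$$\operatorname{diam}C\le1,\qquad1\le\|F(x)\|\le2,\qquad\|F(x)-F(y)\|\le\omega(\|x-y\|),\qquad\forall x,y\in C.$$

A mapping with $\|F\|\le1$ meets the middle condition after the extension used for Corollary 3.1.

For $\tau\in(0,1]$, define $\varrho\in(0,1]$ and $\Lambda(\tau)$ by

$$\varrho\,\omega(\varrho)=\tau,\qquad\Lambda(\tau)=\omega(\varrho).$$

Then $\tau\le\varrho\le\Lambda(\tau)$. For $\omega(t)=t^\nu$, we have $\Lambda(\tau)=\tau^{\nu/(1+\nu)}$.

In the next theorem and its proof, $K$ denotes constants that depend only on $\sigma,\gamma,\theta$.

THEOREM 4.1. *Apply Algorithm 3.1 to a problem in $\mathcal P(\omega)$, and put $\varepsilon=\min_{k<N}\|r(x^k)\|$.*

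(a) *With the short step, if $\sum_{k<N}\delta_k^2\le B^2$ and $1\le B\le\sqrt N$, then $\varepsilon\le K\Lambda(B/\sqrt N)$.*

(b) *With the long step and $\omega(t)=t$, if $\sum_{k<N}\delta_k\le B$ and $1\le B\le N$, then $\varepsilon\le K\sqrt{B/N}$.*

PROOF. Note that $\Delta_k$, $s_k$, $\|r_k\|$ and $\varepsilon$ are at most $1$.

(a) Put $\tau=B/\sqrt N$. If $\delta_k\le1/2$, then $\|g_k\|\le4$, and (3.6) and (3.7) give

$$\Delta_{k+1}^2\le\Delta_k^2-h_k^2/64+K\delta_k^2.$$

If $\delta_k>1/2$, then trivially $\Delta_{k+1}^2\le\Delta_k^2+4\delta_k^2$. Hence,

$$\sum_{k<N,\ \delta_k\le1/2}h_k^2\le KB^2.\tag{4.1}$$

We may assume $\sigma\varepsilon/2>\Lambda(\tau)$. Call $k<N$ *good* if $\delta_k\le\sigma\varepsilon/8$. For a good $k$, we have $\|r_k\|\ge7\varepsilon/8$.

If $\eta_k=1$, then $\eta_k\|r_k\|>\Lambda(\tau)\ge\varrho$. If $\eta_k<1$, then (3.4) gives

$$\omega(\gamma^{-1}\eta_k\|r_k\|)>5\sigma\varepsilon/8>\omega(\varrho).$$

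In both cases, $\eta_k\|r_k\|\ge\gamma\varrho$. By (3.3), every good $k$ satisfies $h_k\ge(1-\sigma)\gamma\varrho\varepsilon/2$.

If at least half of the indices are good, (4.1) yields $\varepsilon\le K\tau/\varrho=K\Lambda(\tau)$. Otherwise, $B^2\ge(N/2)(\sigma\varepsilon/8)^2$, so $\varepsilon\le K\tau\le K\Lambda(\tau)$.

(b) We use Fukushima's regularized gap function [14],

$$\Gamma(x)=\max_{p\in C}\left\{\langle F(x),x-p\rangle-\tfrac12\|x-p\|^2\right\}\in[0,2].$$

The maximum is attained at $p=x-r(x)$. Inserting the maximizer for $x^{k+1}$ into the definition of $\Gamma(x^k)$ gives

$$\Gamma(x^{k+1})-\Gamma(x^k)\le-\langle F(x^k),x^k-x^{k+1}\rangle+2s_k\|r(x^{k+1})\|+\tfrac12s_k^2.$$

The long step satisfies $\langle g_k,x^k-x^{k+1}\rangle=h_k$. Moreover,

$$\|g_k-F(x^k)\|\le\delta_k+2\|r_k\|,\qquad\|r(x^{k+1})\|\le\|r_k\|+\delta_k+3s_k.$$

It follows that

$$\Gamma(x^{k+1})-\Gamma(x^k)\le-h_k+4s_k\|r_k\|+3s_k\delta_k+7s_k^2.$$

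By (3.3) and (3.4), $h_k\ge c\|r_k\|^2-2\delta_k$, where $c=(1-\sigma)\gamma\sigma$. Also, $\|r(x^k)\|^2\le\|r_k\|^2+2\delta_k$. Therefore,

$$\tfrac c2\|r(x^k)\|^2\le\Gamma(x^k)-\Gamma(x^{k+1})+Ks_k^2+K\delta_k.$$

Finally, $s_k^2/2\le\Delta_k^2-\Delta_{k+1}^2+K\delta_k$. This follows from (3.6) if $\delta_k\le1$, and is trivial otherwise. Summation gives $N\varepsilon^2\le KB$. ∎

Both bounds survive if an iteration is abandoned, with $x^{k+1}=x^k$, once a trial $\eta\le1/N$ is rejected. In (a), this never happens at a good index, because $\varrho\ge1/N$. In (b), for $N\ge2/\sigma$, it forces $\|r_k\|\le4\delta_k/\sigma$, so the last two estimates of the proof still hold. Thus, $O(\log N)$ evaluations per iteration suffice.

We now show that no other direction, step-size or use of memory improves these rates. The proof uses a resisting oracle, as in [15]. The idea of hiding the zeros of a Lipschitz field from a method goes back to [16].

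THEOREM 4.2. *There is an absolute constant $c_0>0$ with the following property. Let $\tau\in(0,1]$ and $Q\ge1$. Consider any deterministic method for problems in $R^{2Q+2}$ that evaluates the mapping at no more than $Q$ points of $C$, its output included. There are a problem in $\mathcal P(\omega)$ and a constant vector $\xi$ with $\|\xi\|\le\tau$ such that, when the method receives the values of $F+\xi$, each of these points satisfies*

$$\|r(x)\|\ge c_0\Lambda(\tau).$$

PROOF. Put

$$n=2Q+1,\qquad c_0=\frac1{48L_0},\qquad a=c_0\omega(\varrho),\qquad b=\frac\varrho8,$$

$$C=\{0\}\times\{y\in R^n\mid\|y\|\le1/2\}.$$

While the method runs, we build a linear isometry $U$ from a subspace $V\subset R^n$ into $\ell^2$, starting with $V=\{0\}$. At a query $(0,v)$, first extend $U$ so that $v\in V$. Then extend it so that $R(Uv/b)\in U(V)$. Answer the query with

$$\left(1,\ aU^{-1}R(Uv/b)\right).$$

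Each query raises $\dim V$ by at most two. At the end, choose a unit vector $u\perp V$, and extend $U$ isometrically to $u^\perp$.

Write $y=v+su$ with $v\perp u$, and let $\lambda(s)=\min\{1,\max\{0,1-8s\}\}$. Define

$$H(y)=\lambda(s)\,U^*R(Uv/b)+(1-\lambda(s))\frac{v}{\max\{b,\|v\|\}},$$

$$F(y_0,y)=\left(1,\ aH(y)+\frac\tau2\Big(s-\frac14\Big)u\right).$$

Then $H\perp u$ and $\|H\|\le1$, and $H(y)=v/\|v\|$ whenever $\|v\|\ge b$. All queries have $s=0$. Hence, all answers are values of $F+\xi$, where $\xi=(0,\tau u/8)$.

First, we check the size and the continuity of $F$. Clearly, $1\le\|F\|\le2$ on $C$. The mapping $H$ has Lipschitz constant at most $L_0/b+16\le24L_0/\varrho$. For two points at distance $d\le1$, the values of $aH$ therefore differ by at most

$$24L_0\,a\min\{1,d/\varrho\}=\tfrac12\omega(\varrho)\min\{1,d/\varrho\}\le\tfrac12\omega(d).$$

The remaining term of $F$ changes by at most $d/2\le\omega(d)/2$.

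Second, we check $(A_1)$ and $(A_2)$. The point $x^*=(0,u/4)$ is a solution, since $F(x^*)=(1,0)$. For $x=(0,y)\in C$,

$$\langle F(x),x-x^*\rangle=a\langle H(y),v\rangle+\frac\tau2\Big(s-\frac14\Big)^2.$$

If $\|v\|\ge b$ or $s\ge1/8$, this is positive unless $x=x^*$. In the remaining case, it is at least

$$-ab+\frac\tau{128}\ge-\frac\tau{384}+\frac\tau{128}>0.$$

Every solution $x$ satisfies $\langle F(x),x-x^*\rangle\le0$. Thus, $x^*$ is the only solution, and $(A_2)$ holds.

Finally, consider a query $x=(0,v)$. By construction, $\|H(v)\|=1$. If $\|v\|\le1/4$, then $v-aH(v)+\tau u/8$ lies in the ball of radius $1/2$, so $\|r(x)\|\ge a$. If $\|v\|>1/4$, then $H(v)=v/\|v\|$. Projection onto the ball multiplies by a factor of at most $1$, so the component of $r(x)$ along $v$ is at least $a$. ∎

Take $\delta_k=\tau$ for $k<N$. With $\tau=B/\sqrt N$, Theorem 4.2 matches Theorem 4.1(a). With $\tau=B/N$, it matches Theorem 4.1(b). Since $Q$ is arbitrary, allowing more evaluations per iteration does not improve the dimension-free rates.

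It remains to ask whether one method can have the tolerance of the short step and the error-free speed of the long step. Let $C_0=\{0\}\times\mathbb C\times R\subset R^4$, with points $(0,w,t)$, and let $e_1$ be the first unit vector. Consider iterations on $C_0$ in which

$$F_k(x^k)=e_1+r_k,\qquad F_k(z^k)=F_k(x^k)+q_k,\qquad q_k\in C_0,\quad q_k\perp r_k,\quad r_k,q_k\neq0.\tag{4.2}$$

In such an iteration, (3.1) accepts $\eta_k=1$. We call a method a *combination method* if it then takes

$$x^{k+1}=x^k-a\,r_k-b\,q_k,\tag{4.3}$$

where $a$ and $b$ are fixed real functions of $(\|r_k\|,\|q_k\|)$. No sign or continuity is required of them.

This covers every projected step along a linear combination of $r_k$, $F_k(x^k)$ and $F_k(z^k)$ whose coefficients are computed from the inner products of these vectors by a fixed rule. For Algorithm 3.1, we have $a=(1+\theta)b$ and

$$b_{\rm short}(u,v)=\frac{u^2}{1+(1+\theta)^2u^2+v^2},\qquad b_{\rm long}(u,v)=\frac{u^2}{(1+\theta)^2u^2+v^2}.\tag{4.4}$$

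THEOREM 4.3. *Let $p\ge1$, and consider a combination method with the following two properties on all problems on $C_0$ that satisfy $(A_1)$, $(A_2)$ and $\|F\|\ge1$:*

(i) *it converges to a solution whenever $\sum\delta_k^p<\infty$;*

(ii) *with exact values, it never increases the distance to $C^*$.*

*Then there is $c>0$ such that, for all small $\varepsilon>0$, the method with exact values satisfies*

$$\|r(x^k)\|\ge\varepsilon/2,\qquad\forall k\le c\,\varepsilon^{-2p},$$

*on the monotone affine problem $F(0,w,t)=(1,i\varepsilon w,0)$ started at $(0,1,0)$.*

PROOF. We claim that there are $K,v_*>0$ with

$$b(u,v)\,v\le Kv^p\qquad\text{whenever }u>0\text{ and }u^2\le v\le v_*.$$

Otherwise, choose pairs $(u_j,v_j)$ with $u_j^2\le v_j$, $v_j^p\le2^{-j}$ and $b(u_j,v_j)v_j\ge2^jv_j^p$. Repeat the $j$th pair $\lceil2^{-j}v_j^{-p}\rceil$ times. The resulting sequence satisfies

$$\sum v_k^p<\infty,\qquad\sum b(u_k,v_k)v_k=\infty.$$

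Example 1 of the Appendix then contradicts (i).

On the affine problem, write $x^k=(0,w_k,0)$. As long as $w_k\ne0$, (4.2) holds with $r_k=(0,i\varepsilon w_k,0)$ and $q_k=(0,\varepsilon^2w_k,0)$. By (ii), $|w_k|\le1$, so $\|r_k\|^2\le\|q_k\|\le\varepsilon^2$. For $\varepsilon^2\le v_*$, taking the component of (4.3) along $w_k$ gives

$$|w_{k+1}|\ge|w_k|-K\varepsilon^{2p}.$$

Since $\|r(x^k)\|=\varepsilon|w_k|$, the result follows with $c=1/(2K)$. ∎

For $p=1$ and $p=2$, the exponents $2$ and $4$ are those that Theorem 4.1 gives for the long and the short step on Lipschitz problems.

The examples for Theorems 3.2 and 4.2 use $(A_2)$ rather than monotonicity, and the gradient in Theorem 3.3(b) is not Lipschitz. We have not decided whether the Solodov–Svaiter method tolerates summable errors when $F$ is both monotone and Lipschitz.

## APPENDIX
## COUNTEREXAMPLES

EXAMPLE 1. Fix a combination method. Let $u_k,v_k>0$ satisfy

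$$u_k^2\le v_k,\qquad b_k:=b(u_k,v_k)>0,\qquad\sum b_kv_k=\infty.$$

We construct a problem on $C_0$, and errors of norm at most $2v_k$, for which $\operatorname{dist}(x^k,C^*)\ge1$ for all $k$.

Put $t_k=\sum_{j<k}b_jv_j$. This sequence increases strictly to infinity, so there is a continuous function $\chi>0$ on $R$ with $\chi(t_k)=u_k$. Define

$$F(y_0,w,t)=\left(1,\ \frac{i\chi(t)\,w}{\max\{1,|w|\}},\ 0\right).$$

The solutions are the points of $C_0$ with $w=0$. Also, $\langle F(x),x-x^*\rangle=0$ for all $x\in C_0$ and $x^*\in C^*$. Thus, $(A_1)$ and $(A_2)$ hold, and $\|F\|\ge1$.

Start at $(0,1,0)$, and suppose that $x^k=(0,w_k,t_k)$ with $|w_k|\ge1$. Make no error at $x^k$. Then

$$r_k=(0,iu_kw_k/|w_k|,0),\qquad\|F(z^k)-F(x^k)\|\le u_k^2.$$

We may therefore prescribe $F_k(z^k)=F(x^k)+(0,0,-v_k)$, with an error of at most $2v_k$. Now (4.2) holds. By (4.3), the last coordinate becomes $t_{k+1}$, and $w_k$ moves orthogonally to itself. Hence, $|w_{k+1}|\ge1$.

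To prove Theorem 3.2, take $u_k^2=v_k=\min\{1,\delta_k\}/2$. By (4.4), $b_k\ge1/5$ for the long step, and $b_k\ge v_k/4$ for the short step. In each case, the hypothesis on $\{\delta_k\}$ gives $\sum b_kv_k=\infty$. ∎

EXAMPLE 2. This example proves Theorem 3.3(a). Put $\mu_k=\min\{1,\delta_0,\dots,\delta_k\}/4$. Let $\varphi$ be the piecewise linear function with $\varphi(k)=\mu_k$ that is constant on $(-\infty,0]$. Choose smooth, compactly supported functions $a\ge0$ and $b$ with

$$a(1)=1,\qquad a(2)=0,\qquad b(1)=-2,\qquad b(2)=5/4.$$

On $C=R^3_+$, with $s=x_1+x_2$, define

$$F(x)=a(s)(x_1,x_2,0)+b(s)(x_1-x_2)(-x_2,x_1,0)+\varphi(x_3)(1,1,1).$$

This mapping is bounded and Lipschitz on $C$. We have $F(0)>0$, and $\langle F(x),x\rangle>0$ for $x\in C\setminus\{0\}$. Hence, $C^*=\{0\}$ and $(A_2)$ holds.

Let $x^k=(1,0,k)$, and prescribe $F_k(x^k)=(1,-2,0)$. The error has norm $\sqrt3\mu_k$. Then $z^k=(0,2,k)$ and $r_k=(1,-2,0)$.

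Since $F(z^k)=(5,0,0)+\mu_k(1,1,1)$, we may prescribe

$$F_k(z^k)=(5,-\mu_k,-\mu_k),$$

with an error of norm $3\mu_k$. Both tests accept $\eta_k=1$, because

$$\langle F_k(z^k),r_k\rangle\ge5=\langle F_k(x^k),r_k\rangle=\|r_k\|^2.$$

The point

$$P_C\left(x^k-\mu_k^{-1}F_k(z^k)\right)=(0,1,k+1)$$

lies on the hyperplane $\langle F_k(z^k),p-z^k\rangle=0$. By Lemma 2.1, it is $x^{k+1}$.

The problem is symmetric in the first two coordinates, so the construction repeats. Starting at $(1,0,0)$, we obtain $x^k_3=k$ and $\|r(x^k)\|\ge\sqrt5-\sqrt3/4>1$ for all $k$. ∎

EXAMPLE 3. This example proves Theorem 3.3(b). Put

$$v_k=\frac1{\sqrt{k+4}\,\ln(k+4)}\quad(k\ge-1),\qquad s_k=\sqrt{\frac{v_k(v_{k-1}-v_k)}2}\quad(k\ge0).$$

Since $v_{k-1}\le3v_k/2$, we have $s_k\le v_k/2<1/5$. Also, $s_k\sim1/(2k\ln k)$. Therefore,

$$\sum s_k=\infty,\qquad G_k:=\max_{j\ge k}\frac{3v_j^2}{s_j}\to0,\qquad G_k\ge s_k.$$

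Choose a strictly decreasing positive sequence $\{\mu_k\}$ with

$$\mu_k\le\min\{s_k,\ s_{k+1},\ \delta_k/(2+2G_0)\}.$$

Let $\Psi$ vanish on $(-\infty,0]$ and have a continuous nondecreasing derivative with $\Psi'(\mu_k^2)=G_k$ for all $k$. Linear interpolation provides such a derivative.

On $C=[0,1]^2\times[-1,1]^3$, let $F=\nabla f$, where

$$f(x_1,x_2,c,v,t)=\Psi\left(x_1+\max\{c,0\}^2\right)+\Psi\left(x_2+\max\{-c,0\}^2\right)+\tfrac12v^2.$$

The function $f$ is convex and $C^1$, so $(A_1)$ and $(A_2)$ hold.

Since $\sum s_k=\infty$ and $s_k<1/5$, there are signs $\epsilon_k=\pm1$ such that the sequence

$$t_0=0,\qquad t_{k+1}=t_k+\epsilon_ks_{k+1}$$

stays in $[-1,1]$ and passes above $1/2$ and below $-1/2$ infinitely often.

Let $x^k=(s_k,0,0,v_k,t_k)$. With an error of norm $\mu_k$, prescribe

$$F_k(x^k)=(\Psi'(s_k),0,-\mu_k,v_k,0).$$

Since $\Psi'(s_k)\ge G_k\ge s_k$, we obtain

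$$z^k=(0,0,\mu_k,0,t_k),\qquad F(z^k)=(G_k,0,2\mu_kG_k,0,0).$$

Put $q=2s_{k+1}/v_{k+1}\le1$, and prescribe

$$F_k(z^k)=(G_k,-\mu_k,0,\mu_kq,-\epsilon_k\mu_k).$$

The error has norm at most $\mu_k(2+2G_0)\le\delta_k$. Test (3.2) accepts $\eta_k=1$, because

$$\langle F_k(z^k),r_k\rangle\ge G_ks_k\ge3v_k^2\ge\|r_k\|^2.$$

Take $\beta=s_{k+1}/\mu_k\ge1$. We have $\beta G_k\ge s_k$ and $v_k-s_{k+1}q=v_{k+1}$. Hence,

$$P_C\left(x^k-\beta F_k(z^k)\right)=(0,s_{k+1},0,v_{k+1},t_{k+1}).$$

At this point, $\langle F_k(z^k),p-z^k\rangle$ equals $\mu_k(qv_{k+1}-2s_{k+1})=0$. By Lemma 2.1, the point is $x^{k+1}$.

The problem is invariant under $(x_1,x_2,c)\mapsto(x_2,x_1,-c)$, so the construction repeats. The last coordinate of $x^k$ is $t_k$ for every $k$, and it does not converge. ∎
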